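\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_b}
\newcommand{\nb}[1]{\|#1\|_b}

\title{The Orthogonal Super Learner Control Function estimator:
A short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Orthogonal Super Learner Control Function (Orthogonal SLCF) estimator of
Avila M\'arquez is designed for linear panel models with fixed effects and an
endogenous regressor whose reduced form is learned from the data. We give one
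short proof of both its consistency and its asymptotic normality. A row
operation turns the moment conditions into a block triangular linear system.
Consistency is read off that system with the Cauchy--Schwarz inequality.
Normality takes one further variance calculation, made after rescaling the
first-stage error to unit length. The proof uses no uniform convergence, no
theorem on extremum estimators and no Gateaux derivative. It covers unbalanced
panels of heterogeneous individuals and needs no rate for the first stage.
Under the rate assumed originally, it also gives the limit distribution of
the coefficient on the control function.
\end{abstract}

\section{Introduction}

An instrument that acts nonlinearly on an endogenous regressor can look weak
in a linear first stage. For panels with fixed effects, \citet{AM}, henceforth
AM, therefore learns the reduced form with a super learner and uses the
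cross-fitted residual as a control function in a Neyman orthogonal score. The
main result of AM has two parts: the estimator of $\theta_o=(\beta_o',\rho_o)'$
is consistent (Theorem 1), and the estimator of the structural coefficients
$\beta_o$ is asymptotically normal at the parametric rate
(Theorem 2).\footnote{Numbering and descriptions of proofs refer to the
version of AM whose Assumption 1 is phrased in terms of independent copies.
The version dated 16 December 2026 allows explicitly for individuals that are
not identically distributed, and so do we. We have not compared the proofs in
its appendix.}

To see the idea of our proof, consider one fold of the transformed model
without covariates, $y=x\beta_o+\varepsilon$ and $x=g+u$. Let $\hat g=g+\xi$ be
the fitted reduced form, $\hat u=x-\hat g$ and $r=y-x\beta-\rho\hat u$. The
estimator solves
\[
x'r+\rho\,\hat g'\hat u=0,\qquad \hat u'r=0 .
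\]
The difference of these equations is $\hat g'(y-x\beta)=0$, so the system is
linear and triangular. Its coefficients are inner products, which move little
when $\xi$ is small. This gives consistency. For normality, the only term that
needs more care is $\xi'\varepsilon$. The unit vector $\xi/|\xi|$ is chosen
without looking at $\varepsilon$, so $\xi'\varepsilon/|\xi|$ has bounded
variance for every learner.

This paper contributes in three ways. First, it obtains both theorems from one
linear system, which removes the separate extremum-estimator argument for
consistency. Second, it derives the invertibility of that system from AM's
assumption on the variance of the score, so conditions i)--iv) of AM's
Theorem~1 can be dropped. Finally, it gives the limit distribution of the
estimator of $\rho_o$, which AM leaves for later study in the remark after
Theorem~2.

Section \ref{S_setup} sets up the model and Section \ref{S_ident} treats
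identification. Section \ref{S_est} describes the estimator, and Section
\ref{S_large} states its large sample properties. Section \ref{S_comp}
compares our proof with earlier ones and Section \ref{S_concl} concludes. The
proofs are in the appendix.

\section{Other related literature}

This paper is related to the literature on instrumental variables (IV) with a
learned first stage. \citet[Theorem 7]{BCCH} prove normality of a split-sample
IV estimator based on the Lasso. \citet[Theorem 1]{CCL} do so for general
learners and point out that no rate is needed. Theirs is the closest earlier
argument. That the Orthogonal SLCF estimator of $\beta_o$ is an IV estimator is
Proposition~7 of AM, and our row operation is a condensed form of that
calculation.

It is also related to debiased machine learning. \citet{DML} treat scores that
are linear in the parameter by solving for the estimator. Bounding a
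cross-fitted remainder by its conditional variance is standard; see
\citet[Lemma 1]{Kennedy}. Conditioning on the covariates, so that only an
empirical prediction error matters, appears for instance in \citet{SP}. Our
Lemma \ref{L_unit} is a normalized form of this device.

\section{The Setup}\label{S_setup}

For $i\in\{1,\dots,N\}$ and $t\in\{1,\dots,T_i\}$, the model is
\begin{gather*}
y_{it}=x_{1it}\beta_{1o}+\tilde x_{it}'\beta_{2o}+\alpha_{i,y}+\varepsilon_{it},\\
x_{1it}=g_o(\tilde x_{it},z_{it})+\alpha_{i,1x}+u_{it},\qquad
\varepsilon_{it}=\rho_ou_{it}+\omega_{it},
\end{gather*}
with $\beta_o=(\beta_{1o},\beta_{2o}')'\in\mathbb R^K$. Let $O_i$ be the data of
individual $i$, let $W_i=(\tilde x_{it},z_{it})_{t\le T_i}$ be its exogenous
part, and let $N_T=\sum_iT_i$.

Let $M_{\tau_i}$ be the first-difference or within matrix and $V_i$ a non-random
positive definite weighting matrix. We write
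$y_i,x_{1i},\tilde X_i,g_i,u_i,\varepsilon_i,\omega_i$ for the variables stacked
over $t$ \emph{and premultiplied by} $V_i^{-1/2}M_{\tau_i}$, where $g_i$ comes
from $g_o(\tilde x_{it},z_{it})$. This removes the fixed effects and absorbs the
weights. With $X_i=[x_{1i},\tilde X_i]$, $Z_i=[g_i,\tilde X_i]$ and
$e_1=(1,0,\dots,0)'\in\mathbb R^K$, the model becomes
\begin{equation}\label{model}
y_i=X_i\beta_o+\varepsilon_i,\qquad X_i=Z_i+u_ie_1',\qquad
\varepsilon_i=\rho_ou_i+\omega_i .
\end{equation}
The symbol $|\cdot|$ denotes the Euclidean or operator norm. The distribution of
the data may depend on $N$, but the constants $c,C>0$ below do not.

\begin{assumption}\label{A_data}
The $O_i$ are independent and the $T_i$ are non-random. The quantities $T_i$,
$|\rho_o|$, $|X_i|$, $|Z_i|$, $|u_i|$, $|\varepsilon_i|$ and $|\omega_i|$ are at
most $C$.
\end{assumption}

\begin{assumption}\label{A_exog}
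$\E[u_i\mid W_i]=0$ and $\E[\omega_i\mid W_i,u_i]=0$.
\end{assumption}

Under Assumption \ref{A_exog}, all of $u_i$, $\omega_i$ and $\varepsilon_i$ have
mean zero given $W_i$.

As in AM, the individuals are partitioned into a fixed number of folds
$S_1,\dots,S_B$ whose sizes $n_b=\sum_{i\in S_b}T_i$ satisfy $Bn_b/N_T\to1$.
Thus $n_b$, $N_T$ and $N$ have the same order. We take the partition as given;
if it is drawn independently of the data, we condition on it. For vectors or
matrices indexed by individuals, let
\[
\ip{a}{v}=\frac1{n_b}\sum_{i\in S_b}a_i'v_i ,
\]
and for vectors let $\nb{a}^2=\ip aa$.

\section{Identification}\label{S_ident}

For a candidate $h_i$ for $g_i$ and $\theta=(\beta',\rho)'$, put
$Z_i^h=[h_i,\tilde X_i]$, $u_i^h=x_{1i}-h_i$ and $r_i=y_i-X_i\beta-\rho u_i^h$.
In this notation, the orthogonal score of AM is
\[
\psi_i(\theta,h)=
\begin{pmatrix}X_i'r_i+\rho\,(Z_i^h)'u_i^h\\ (u_i^h)'r_i\end{pmatrix}.
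\]
Let $L$ be the elementary matrix that subtracts the last coordinate from the
first. Since $X_i-u_i^he_1'=Z_i^h$ and $r_i+\rho u_i^h=y_i-X_i\beta$,
\begin{equation}\label{row}
L\psi_i(\theta,h)=
\begin{pmatrix}(Z_i^h)'(y_i-X_i\beta)\\ (u_i^h)'r_i\end{pmatrix},
\qquad\text{so}\qquad
s_i:=L\psi_i(\theta_o,g)=
\begin{pmatrix}Z_i'\varepsilon_i\\ u_i'\omega_i\end{pmatrix}.
\end{equation}
Assumption \ref{A_exog} gives $\E s_i=0$ and $\E[Z_i'u_i]=0$. Hence at $h=g$ the
expected fold average of $L\psi_i$ is $-A_b(\theta-\theta_o)$, where
\begin{equation}\label{Ab}
A_b=\E\begin{pmatrix}\ip ZX&0\\ \ip uX&\nb u^2\end{pmatrix}
=\begin{pmatrix}J_b&0\\ q_be_1'&q_b\end{pmatrix},
\qquad J_b=\E\ip ZZ,\quad q_b=\E\nb u^2 .
\end{equation}
Let $\Psi_b=n_b^{-1}\sum_{i\in S_b}\E[s_is_i']$. Its upper left block is
$\Omega_b=n_b^{-1}\sum_{i\in S_b}\E[Z_i'\varepsilon_i\varepsilon_i'Z_i]$.

\begin{assumption}\label{A_var}
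For each $b$,
$\;n_b^{-1}\sum_{i\in S_b}\E[\psi_i(\theta_o,g)\psi_i(\theta_o,g)']\succeq cI$.
\end{assumption}

\begin{proposition}[Identification of $\theta_o$]\label{P_ident}
Under Assumptions \ref{A_data} to \ref{A_var}, the matrices $\Psi_b$,
$\Omega_b$, $J_b$ and $A_b$ are invertible. They and their inverses are bounded
uniformly in $N$.
\end{proposition}

The proof is in Subsection \ref{App_ident}. The proposition says that a
nondegenerate score already forces the instrument to be strong, so no separate
rank condition is needed.

\section{Orthogonal Super Learner Control Function estimation}\label{S_est}

\noindent\textbf{First Step}: For each fold $b$, the transformed reduced form is
learned from $D_b$, which consists of the data outside $S_b$ and any independent
randomization used by the learner. For $i\in S_b$, let $\hat g_i$ be the vector
of predictions premultiplied by $V_i^{-1/2}$. It is a function of $(D_b,W_i)$,
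and so is its error $\xi_i=\hat g_i-g_i$. The fold estimator $\hat\theta_b$
solves $\sum_{i\in S_b}\psi_i(\theta,\hat g)=0$. It is defined arbitrarily if
there is no unique solution.

\medskip
\noindent\textbf{Second Step}: The Orthogonal SLCF estimator is
$\hat\theta_o=(\hat\beta_o',\hat\rho_o)'=B^{-1}\sum_b\hat\theta_b$.

\begin{assumption}\label{A_learn}
For each $b$, $\nb\xi\overset{p}{\to}0$.
\end{assumption}

This asks only that the first stage be consistent on the held-out fold.
Subsection \ref{App_assump} checks that Assumptions \ref{A_data} to
\ref{A_learn} follow from those of AM.

We now take $h=\hat g$ in \eqref{row}. Then $Z_i^h=Z_i+\xi_ie_1'$ and
$u_i^h=u_i-\xi_i$. At $\theta=\theta_o$ we have $y_i-X_i\beta=\varepsilon_i$ and
$r_i=\omega_i+\rho_o\xi_i$. Since \eqref{row} is affine in $\theta$ and $L$ is
invertible, the sample moment conditions are equivalent to
\begin{equation}\label{system}
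\underbrace{\begin{pmatrix}\ip{Z+\xi e_1'}{X}&0\\
\ip{u-\xi}{X}&\nb{u-\xi}^2\end{pmatrix}}_{\hat A_b}(\theta-\theta_o)
=\underbrace{\begin{pmatrix}\ip Z\varepsilon\\ \ip u\omega\end{pmatrix}}_{\bar s_b}
+\underbrace{\begin{pmatrix}e_1\ip\xi\varepsilon\\
\ip{\xi}{\rho_ou-\omega}-\rho_o\nb\xi^2\end{pmatrix}}_{R_b}.
\end{equation}
All the results below are read off this exact system.

\section{Large sample properties of the Orthogonal SLCF estimator}\label{S_large}

\begin{theorem}[Consistency]\label{T_cons}
Under Assumptions \ref{A_data} to \ref{A_learn}, the moment conditions of every
fold have a unique solution with probability tending to one, and
$\hat\theta_o-\theta_o\overset{p}{\to}0$.
\end{theorem}

The proof is in Subsection \ref{App_cons}.

\begin{theorem}[Asymptotic normality]\label{T_norm}
Let $\Sigma_N=\sum_b(n_b/N_T)J_b^{-1}\Omega_bJ_b^{-1}$. Under Assumptions
\ref{A_data} to \ref{A_learn},
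\[
\Sigma_N^{-1/2}\sqrt{N_T}\,(\hat\beta_o-\beta_o)\overset{d}{\to}\mathcal N(0,I_K).
\]
In particular, if the folds share population moments $J=\lim J_b$ and
$\Omega=\lim\Omega_b$, then
\[
\sqrt{N_T}\,(\hat\beta_o-\beta_o)\overset{d}{\to}\mathcal N(0,\Sigma_o),
\qquad \Sigma_o=J^{-1}\Omega J^{-1}.
\]
\end{theorem}

\begin{corollary}[Joint normality with $\hat\rho_o$]\label{C_rho}
Let $\Gamma_N=\sum_b(n_b/N_T)A_b^{-1}\Psi_b(A_b^{-1})'$. If Assumptions
\ref{A_data} to \ref{A_learn} hold and $\rho_o\nb\xi^2=o_p(N^{-1/2})$ for each
$b$, then
\[
\Gamma_N^{-1/2}\sqrt{N_T}\,(\hat\theta_o-\theta_o)
\overset{d}{\to}\mathcal N(0,I_{K+1}).
\]
\end{corollary}

Both are proved in Subsection \ref{App_norm}. The extra condition of the
corollary holds under AM's assumptions. It also holds without any rate when
$\rho_o=0$.

\begin{remark}[The variance in AM]
The second display of Theorem \ref{T_norm} is Theorem 2 of AM. There $\Sigma_o$
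is the sandwich formed from the population moments of $Z_i'X_i$ and
$Z_i'\varepsilon_i\varepsilon_i'Z_i$, which are our $J$ and $\Omega$. These
moments have to be taken per observation. For a balanced panel drawn from a
fixed distribution, $J_b=\E[Z_i'X_i]/T$ and
$\Omega_b=\E[Z_i'\varepsilon_i\varepsilon_i'Z_i]/T$ in every fold. If they are
taken per individual instead, $\sqrt{N_T}$ must be replaced by $\sqrt N$.
\end{remark}

\begin{remark}[Repeated splits]
When the folds share population moments, $J_b$ can be replaced by $J$ in the
expansion \eqref{linear} below, and its leading term no longer depends on the
partition. The mean or coordinatewise median over a fixed number of splits
therefore has the same limit $\mathcal N(0,\Sigma_o)$. Both aggregates inherit
consistency in all cases.
\end{remark}

\section{Comparison with earlier proofs}\label{S_comp}

AM proves the two theorems by different routes. Consistency follows the
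extremum-estimator approach of \citet{NM}. It uses a compact parameter set,
Lemmas 12 and 15 of \citet{EB}, and an adaptation of their Lemma 13 that is
uniform in the parameter and the nuisance function. Subsection \ref{App_cons}
replaces all of this by one paragraph. For normality, AM combines the IV
representation with a conditional variance bound, and removes the conditioning
with Lemma 6.1 of \citet{DML}. Here the normalized error gives an unconditional
bound at once, and the convergence of the sample Jacobian is already available
from the proof of consistency.

The general theorem for linear scores in \citet{DML} is stated for identically
distributed data. It requires checking Neyman orthogonality, a second-order
bound and a rank condition. In our proof the first two are replaced by the
explicit term $R_b$.

The shortest earlier argument we know is that of \citet{CCL}. It treats a pooled
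IV estimator with identically distributed data, assumes the rank condition, and
requires the first-stage error to vanish in unconditional mean square, which
AM's assumptions do not guarantee. It has no counterpart of $\hat\rho_o$, so it
does not give Theorem \ref{T_cons}. For $\hat\beta_o$ alone our argument has the
same outline as theirs and AM's. The saving there is the normalization, which
makes a moment condition on the learner, a truncation or a conditional limit
lemma unnecessary. The larger saving is that \eqref{system} also yields
existence, uniqueness and consistency of the whole vector $\hat\theta_o$.

\section{Conclusions}\label{S_concl}

After one row operation, the Orthogonal SLCF estimator solves a block triangular
linear system in each fold, and its large sample theory needs only elementary
inequalities and the central limit theorem. The squared first-stage error enters
the last equation alone. This is why a rate appears in the limit theorem for
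$\hat\rho_o$ and not in the one for $\hat\beta_o$.

\section{Appendix}

Apart from the inequalities of Markov, Chebyshev and Cauchy--Schwarz and
Slutsky's lemma, we use only the following case of the Lindeberg--Feller theorem
\citep[Proposition 2.27]{vdV}. For each $N$, let $\zeta_{N1},\dots,\zeta_{NN}$ be
independent centered random vectors of fixed dimension whose covariance matrices
sum to $I$. If $\max_i|\zeta_{Ni}|\le\eta_N$ for constants $\eta_N\to0$, then
$\sum_i\zeta_{Ni}\overset{d}{\to}\mathcal N(0,I)$.

\subsection{Assumptions}\label{App_assump}

We write AM.$k$ for Assumption $k$ of AM. Assumption \ref{A_exog} follows from
AM.3 and AM.4 by iterated expectations, and Assumption \ref{A_var} is AM.13.3.

For Assumption \ref{A_data}, AM.1 gives independence and bounds the data and
$T_i$, AM.13.4 bounds $V_i^{-1/2}$, and AM.11 bounds $\theta_o$. So $y_i$, $X_i$
and $g_i=\E[x_{1i}\mid W_i]$ are uniformly bounded. By \eqref{model}, so are
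$Z_i$, $u_i$, $\varepsilon_i$ and $\omega_i$.

AM.12 describes a set $\mathcal G$ of functions whose squared $L^2(P)$ error is
at most $N_T^{-1/2}\delta_N$, with $\delta_N\to0$. As in \citet{DML}, we read it
as saying that the event $E_b$ that the fitted function lies in $\mathcal G$ has
probability tending to one; otherwise it would not restrict the learner. Since
$E_b$ and the fitted function depend only on $D_b$,
$\E[1_{E_b}\nb\xi^2]=O(N^{-1/2}\delta_N)$. Markov's inequality gives
$\nb\xi^2=o_p(N^{-1/2})$. This implies Assumption \ref{A_learn} and the condition
of Corollary \ref{C_rho}.

\subsection{Proof of Proposition \ref{P_ident}}\label{App_ident}

\begin{proof}
The four matrices are bounded by Assumption \ref{A_data}. Since $|L^{-1}|\le2$,
Assumption \ref{A_var} gives $\Psi_b\succeq cLL'\succeq(c/4)I$. Now
$Z_i'\varepsilon_i\varepsilon_i'Z_i\preceq C^2Z_i'Z_i$ and
$(u_i'\omega_i)^2\le C^2|u_i|^2$, so the two diagonal blocks of $\Psi_b$ give
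\[
(c/4)I\preceq\Omega_b\preceq C^2J_b,\qquad c/4\le C^2q_b .
\]
This bounds $\Omega_b^{-1}$, $J_b^{-1}$ and $q_b^{-1}$, and hence the inverse of
the block triangular matrix $A_b$.
\end{proof}

\subsection{Consistency}\label{App_cons}

\begin{proof}[Proof of Theorem \ref{T_cons}]
By Cauchy--Schwarz, $\ip\xi v=O(\nb\xi)=o_p(1)$ whenever the $v_i$ are uniformly
bounded. So $R_b=o_p(1)$, and deleting $\xi$ from $\hat A_b$ changes it by
$o_p(1)$. What remains of $\hat A_b$ has mean $A_b$ by \eqref{Ab}, and $\bar s_b$
has mean zero. Both are averages of bounded independent terms, so Chebyshev's
inequality gives
\begin{equation}\label{lln}
\hat A_b=A_b+o_p(1),\qquad \bar s_b=O_p(N^{-1/2}).
\end{equation}
As $A_b^{-1}$ is bounded, $\hat A_b$ is invertible with probability tending to
one and $\hat A_b^{-1}=A_b^{-1}+o_p(1)$. By \eqref{system},
$\hat\theta_b-\theta_o=\hat A_b^{-1}(\bar s_b+R_b)=o_p(1)$. Averaging over the
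$B$ folds ends the proof.
\end{proof}

\subsection{Asymptotic Normality}\label{App_norm}

\begin{lemma}\label{L_unit}
Under Assumptions \ref{A_data} and \ref{A_exog}, for any learner and each
$v\in\{\varepsilon,u,\omega\}$, we have $\ip\xi v=\nb\xi\,O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $a_i=\xi_i/\nb\xi$, with $a_i=0$ if $\nb\xi=0$. Conditioning on $D_b$ and
$(W_i)_{i\in S_b}$ fixes the $a_i$. Because individuals are independent, it
leaves the $v_i$, $i\in S_b$, independent with means $\E[v_i\mid W_i]=0$. The
cross terms therefore vanish, and since $\sum_{i\in S_b}|a_i|^2\le n_b$,
\[
\E\big[\ip av^2\big]=\frac1{n_b^2}\sum_{i\in S_b}\E\big[(a_i'v_i)^2\big]
\le\frac{C^2}{n_b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_norm}]
By \eqref{lln}, Lemma \ref{L_unit} and Assumption \ref{A_learn}, the first $K$
rows of \eqref{system} read
\[
(J_b+o_p(1))(\hat\beta_b-\beta_o)=\ip Z\varepsilon+o_p(N^{-1/2}),
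\qquad \ip Z\varepsilon=O_p(N^{-1/2}).
\]
We solve for $\hat\beta_b$ and average over the folds, using $1/B=n_b/N_T+o(1)$:
\begin{equation}\label{linear}
\sqrt{N_T}\,(\hat\beta_o-\beta_o)
=\frac1{\sqrt{N_T}}\sum_{b=1}^B\sum_{i\in S_b}J_b^{-1}Z_i'\varepsilon_i+o_p(1).
\end{equation}
The terms $N_T^{-1/2}J_b^{-1}Z_i'\varepsilon_i$ are independent, centered and
uniformly $O(N^{-1/2})$. Their covariance matrices sum to $\Sigma_N$, whose
inverse is bounded by Proposition \ref{P_ident}. After multiplication by
$\Sigma_N^{-1/2}$, the central limit theorem gives the first claim. The second
follows because in that case $\Sigma_N\to\Sigma_o$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C_rho}]
Lemma \ref{L_unit} and the extra condition give $R_b=o_p(N^{-1/2})$. By
\eqref{system} and \eqref{lln},
$\hat\theta_b-\theta_o=A_b^{-1}\bar s_b+o_p(N^{-1/2})$. So \eqref{linear} holds
for $\hat\theta_o-\theta_o$ with $A_b^{-1}s_i$ in place of
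$J_b^{-1}Z_i'\varepsilon_i$. The sum now has covariance matrix $\Gamma_N$, whose
inverse is bounded by Proposition \ref{P_ident}, and the central limit theorem
applies as before.
\end{proof}

\end{document}
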